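# Three-state Neural Network: the Full Mutual Information as a Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominguez and Korutcheva obtained the Blume–Emery–Griffiths network by expanding the mutual information between neurons and patterns to second order, and asked what the higher orders would bring. We keep the whole mutual information and analyse the Metropolis dynamics of the resulting fully connected network, for independent random patterns of fixed activity $0<a<1$. At every finite load and every temperature $0<T<1$, a typical pattern is recalled from a macroscopic basin without a single wrong neuron. The capacity is $\gamma_RN\ln N$ patterns, with an explicit sharp constant $\gamma_R(a,T)$. With $\gamma N\ln N$ patterns, $0<\gamma<\gamma_R$, the basin has radius $N^{\kappa+o(1)}$ and the memory lasts $\exp(N^{\kappa+o(1)})$, where $\kappa=1-\gamma/\gamma_R$. We also study a quadrupolar state, in which the active sites of a pattern are exact and the signs are in thermal equilibrium. At these loads it has vanishing overlap with every pattern, and it has its own sharp threshold $\gamma_Q$ for surviving a polynomially long time. For $T<1$ this threshold exceeds $\gamma_R$ exactly when $a<2/3$.

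## 1. Introduction

An attractor neural network is usually built by choosing a Hamiltonian and then measuring how much information it retrieves. Dominguez and Korutcheva [1] reversed the order. They proposed to take as energy minus the mutual information between the neurons and the patterns. For three-state neurons they expanded this quantity to second order around independence and found a disordered Blume–Emery–Griffiths (BEG) model. Its diluted version showed a quadrupolar phase, which carries information without overlap. They closed by suggesting that the higher orders, which are multi-neuron synapses, should make better use of a network of given size.

Later work kept the second-order truncation. The construction was extended to more neuron states [2], the thermodynamics was studied with replicas [3], and the diluted dynamics was re-examined [4]. Löwe and Vermet [5] proved capacity bounds of order $N/\ln N$ for exact fixed points, and of order $N$ when errors are allowed. Vanishing activity is treated in [6]. Other multi-neuron energies are known to give polynomial or exponential capacities [7,8], far above those found here. They suppress the quadratic cross-talk, which the mutual information retains. As far as we know, the unexpanded Hamiltonian of [1] has not been analysed.

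Here we show that it behaves very differently from its expansion. The mutual information has infinite slope at perfect retrieval. When $k$ errors are present, one more costs about $\ln(N/k)$, whereas any fixed order of the expansion gives a bounded cost. The cross-talk remains that of the BEG model. This produces error-free recall at positive temperature and at every finite load.

The competition between the two terms can be settled exactly at $p=\gamma N\ln N$ patterns. For fixed activity $0<a<1$, put

$$
v_1=\frac4a,\qquad v_2=\frac2a+\frac1{1-a},\qquad
g(T)=\begin{cases}1/2,&0<T\le 1/2,\\ 2T(1-T),&1/2\le T\le1,\\ 0,&T\ge1.\end{cases}
$$

The retrieval state and the quadrupolar state of a typical pattern lose their dynamical stability at

$$
\gamma_R=\frac{g(T)}{\max(v_1,v_2)},\qquad \gamma_Q=\frac{g(T)}{v_2}. \tag{1}
$$

The results concern the fully connected network and use no replica assumption.

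Several tools are borrowed. The comparison of a signal with Gaussian tails goes back to [9], and the uniform control of small sets of errors to [10,11]. The change of regime at $T=1/2$ is the freezing mechanism of the random energy model [12]. Lemma 3 adapts the usual integration by parts for the Sherrington–Kirkpatrick model [13].

The model is defined in Section 2. In Section 3 we split the mutual information into signal and cross-talk. Section 4 contains the theorems on the dynamics, and Section 5 the phase diagram and the extension to other alphabets. We conclude in Section 6.

## 2. The model

The entries $\xi_i^\mu$, $i\le N$, $\mu\le p$, are independent with law $\pi(0)=1-a$, $\pi(\pm1)=a/2$. The load is $\alpha=p/N$. Up to rounding, either $\alpha>0$ is fixed, or $\alpha=\gamma\ln N$ with $\gamma>0$ fixed. A configuration is $\sigma\in\{0,\pm1\}^N$, and its overlaps are

$$m^\mu=\frac1{aN}\sum_i\sigma_i\xi_i^\mu .$$

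Let $I^\mu(\sigma)$ be the mutual information, in nats, of the pair $(\epsilon\sigma_j,\epsilon\xi_j^\mu)$, where $j$ is a uniformly chosen site and $\epsilon$ a fair sign. This is the function of overlap, neural activity and activity-overlap computed in [1], evaluated with the empirical activity of $\xi^\mu$. The Hamiltonian is

$$
\mathcal H(\sigma)=-N\sum_{\mu=1}^pI^\mu(\sigma). \tag{2}
$$

Each neuron has a Poisson clock of rate one. When it rings, one of the other two states is proposed uniformly. It is accepted with probability $\min(1,e^{-\beta\,\delta\mathcal H})$, where $\beta=1/T$ and $\delta\mathcal H$ is the change of energy.

Write $Z(B)=\sum_{\sigma\in B}e^{-\beta\mathcal H(\sigma)}$. The Gibbs weights are invariant under each update. Hence, if $\sigma_0$ has the Gibbs law restricted to a set $B_0$, possibly a single point,

$$
\mathbb P(\sigma_{t'}\in B\text{ for some }t'\le t)\le(1+Nt)\,Z(B)/Z(B_0). \tag{3}
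$$

We follow the pattern $\xi=\xi^1$. An *error* is a site with $\sigma_i\ne\xi_i$, and an *activity error* is a site with $\sigma_i^2\ne\xi_i^2$. The *retrieval state* is $\sigma=\xi$. The *quadrupolar state* $\nu$ is the Gibbs law restricted to

$$\Omega=\{\sigma:\sigma_i^2=\xi_i^2\text{ for all }i\}.$$

We put $\Delta=\sqrt{1+\alpha}$. Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. "W.h.p." means with probability tending to one as $N\to\infty$.

Two standard estimates will be used [14, Theorems 2.8.1 and 4.6.1].

- **(B)** A sum of at most $p$ independent centred variables of sub-exponential norm at most $b$ is $O(bN\Delta)$, except with probability $2e^{-3N}$.
- **(M)** If $A$ is a $p\times N$ matrix with independent, bounded, centred entries of variance one, then w.h.p. $\|A^{\mathsf T}A-p\,\mathrm{Id}\|\le CN\Delta$.

## 3. Mutual Information

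### 3.1 Signal and cross-talk

To a neuron state $s$ and a pattern value $\zeta$ we assign a *cell*: $r(0,\zeta)=(0,|\zeta|)$, and $r(s,\zeta)=(1,s\zeta)$ for $s=\pm1$. The first coordinate, written $|r|$, is the *class* of the cell. The five cells have weights

$$w_{(0,0)}=w_{(1,0)}=1-a,\qquad w_{(0,1)}=a,\qquad w_{(1,\pm1)}=a/2 .$$

Let $N_r^\mu$ count the sites with $r(\sigma_i,\xi_i^\mu)=r$, and let $N_0,N_1$ count the inactive and active neurons. Writing out the entropies shows that $-\mathcal H$ equals, up to a term independent of $\sigma$,

$$
\Phi(\sigma)=\sum_\mu\sum_rN_r^\mu\ln(1+x_r^\mu),\qquad x_r^\mu=\frac{N_r^\mu}{w_rN_{|r|}}-1. \tag{4}
$$

A superscript $i$ means that site $i$ is left out of the counts. Put $G(n)=(n+1)\ln(n+1)-n\ln n$. As a function of $\sigma_i=s$ alone, $\Phi$ equals a constant plus the local field

$$
h_i(s)=\sum_\mu\Big[G(N_r^{\mu,i})-G(N_{|r|}^i)-\ln w_r\Big]_{r=r(s,\xi_i^\mu)}. \tag{5}
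$$

The linear part of the cross-talk is

$$y_i(s)=y_i(s;\sigma)=\sum_{\mu\ge2}x^{\mu,i}_{r(s,\xi_i^\mu)}.$$

To express it through couplings, let $\eta_i^\mu=((\xi_i^\mu)^2-a)/\sqrt{a(1-a)}$ and define matrices with zero diagonal by

$$J_{ij}=\frac1a\sum_{\mu\ge2}\xi_i^\mu\xi_j^\mu,\qquad K_{ij}=\sum_{\mu\ge2}\eta_i^\mu\eta_j^\mu .$$

Expanding the indicator of a cell in the orthonormal basis $1,\ \zeta/\sqrt a,\ \eta$ gives

$$
y_i(0)=\frac1{N_0^i}\sum_jK_{ij}(1-\sigma_j^2),\qquad
y_i(\pm1)=\frac1{N_1^i}\sum_j(K_{ij}\sigma_j^2\pm J_{ij}\sigma_j). \tag{6}
$$

These are fields of BEG type.

Call $\sigma$ *balanced* if $N_0,N_1\ge\frac12\min(a,1-a)N$. Call it *regular* if moreover $|x_r^\mu|\le1/2$ for all $r$ and all $\mu\ge2$. Put

$$\chi^\mu=\sum_rw_rN_{|r|}(x_r^\mu)^2 .$$

For two states $s\ne z$, put $v_\sigma=4N/N_1$ if $s=-z$, and $v_\sigma=2N/N_1+N/N_0$ otherwise. On $\Omega$ these tend to $v_1$ and $v_2$.

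**Lemma 1.** *W.h.p. the following hold for all balanced $\sigma,\tau$, all sites $i$ and all states $s\ne z$. Here $k$ is the Hamming distance between $\sigma$ and $\tau$.*

*(a) We have*
$$\sum_iy_i(s;\sigma)^2\le CN\Delta^2,\qquad \sum_i\big(y_i(s;\sigma)-y_i(s;\tau)\big)^2\le Ck\Delta^2 .$$
*If $k\le N^{1/4}$, then $\max_i|y_i(s;\sigma)-y_i(s;\tau)|=o(1)$.*

*(b) $\sum_{\mu\ge2}\sum_r|x_r^\mu|^3\le C$.*

*(c) If $\sigma$ is regular,*
$$
h_i(s)=\ln\frac{1+N^{1,i}_{r(s,\xi_i)}}N+y_i(s)+O(\Delta). \tag{7}
$$

*(d) $\Phi(\sigma)=\frac12\sum_{\mu\ge2}\chi^\mu+O(N)$, and $|\Phi(\sigma)-\Phi(\tau)|\le CN+C\Delta\sqrt{kN}$.*

*(e) $\sum_{\mu\ge2}\sum_\zeta\pi(\zeta)\big(x^\mu_{r(s,\zeta)}-x^\mu_{r(z,\zeta)}\big)^2=\alpha v_\sigma+O(\Delta)$.*

*Proof.* Deleting the diagonal of a matrix at most doubles its norm, so (M) gives $\|J\|,\|K\|\le CN\Delta$. By Hoeffding's inequality all entries are $O(\sqrt{p\ln N})$. The denominators in (6) are of order $N$ and differ by at most $k$ between $\sigma$ and $\tau$. This proves (a).

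For the other parts, fix the configurations and the site, and take a union bound over at most $CN9^N$ choices at the end. The vectors $x^\mu$ are then independent, centred and bounded, and $\sqrt N x_r^\mu$ is uniformly sub-Gaussian.

(b) Since $|x|^3\le Cx^2$, for small $c$ we have $\mathbb Ee^{cN|x_r^\mu|^3}\le1+CN^{-1/2}$. As $p/\sqrt N=o(N)$, Markov's inequality gives (b) except with probability $e^{-3N}$.

(c) For $\mu=1$ use $|G(n)-\ln(n+1)|\le1$. For $\mu\ge2$ use $G(n)=1+\ln n+1/(2n)+O(n^{-2})$. With $x=x_r^{\mu,i}$, the term in (5) becomes

$$
x-\frac12\Big(x^2-\frac{1-w_r}{w_rN^i_{|r|}}\Big)+O(|x|^3+N^{-3/2}).
$$

The bracket is centred given $\xi_i^\mu$ and has sub-exponential norm $O(1/N)$. Its sum over $\mu$ is $O(\Delta)$ by (B). The remainders sum to $O(1)$ by (b), because $x_r^{\mu,i}-x_r^\mu=O(1/N)$.

(d) The first claim follows from (b), from $\sum_rw_rN_{|r|}x_r^\mu=0$, and from $(1+x)\ln(1+x)-x=x^2/2+O(|x|^3)$. Pattern 1 contributes $O(N)$.

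Next, $\mathbb E\chi^\mu=3$ for every balanced configuration. Also $\chi^\mu$ is a sum of squares of the variables $\sqrt{w_rN_{|r|}}\,x_r^\mu$. These have sub-Gaussian norm $O(1)$, and their increments between $\sigma$ and $\tau$ have sub-Gaussian norm $O(\sqrt{k/N})$. So $\chi^\mu(\sigma)-\chi^\mu(\tau)$ is centred with sub-exponential norm $O(\sqrt{k/N})$, and (B) applies.

(e) The summand for each $\mu$ has mean $v_\sigma/N$ and sub-exponential norm $O(1/N)$. Apply (B). ∎

In (7), the count $N^{1,i}_r$ of a wrong state is the number of other errors of the same kind. The first term is therefore the logarithmic signal described in the Introduction.

By Hoeffding's inequality, w.h.p. $\max_{\mu\ge2,r}|x_r^\mu|=o(1)$ at $\sigma=\xi$. On $\Omega$, the signs affect $x^\mu$ only through

$$x^\mu_{(1,1)}-x^\mu_{(1,-1)}=2Nm^\mu/N_1 .$$

Hence there is $\varepsilon_0>0$ for which w.h.p. the following configurations are regular:

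- those within distance $\varepsilon_0N$ of $\xi$;
- those within distance $\varepsilon_0N$ of a point of $\Omega$ with $\max_\mu|m^\mu|\le\varepsilon_0$.

In both cases the signal of the correct state $s=\xi_i$ is $O(1)$. In the second case this also holds for $s=-\xi_i$.

### 3.2 The field at an unexplored neuron

Suppose that $\sigma$ is constant on a set $V$. Then $\Phi(\sigma)$ depends on the patterns inside $V$ only through their letter counts. We call *the data outside $V$* the pattern $\xi$, these letter counts, and all entries at sites outside $V$. Given these data, the patterns $\mu\ge2$ are arranged in $V$ uniformly and independently.

**Lemma 2.** *Let $\alpha=\gamma\ln N$ and $|V|\ge cN$. Let $\sigma$ be balanced and equal to $z$ on $V$. Condition on data outside $V$ which have at least one completion satisfying Lemma 1, and for which the letter frequencies in $V$ are $\pi+o(1)$, uniformly in $\mu\ge2$. For $j\in V$ and $s\ne z$, put*

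$$Y=y_j(s)-y_j(z),\qquad \psi(\lambda)=\ln\mathbb Ee^{\lambda Y}.$$

*Then, uniformly for bounded $\lambda$,*

$$
\psi'(0)=O(\Delta),\qquad\psi''(\lambda)=(1+o(1))\,\alpha v_\sigma. \tag{8}
$$

*Proof.* Conditionally, $Y$ is a sum over $\mu\ge2$ of independent functions of $\xi_j^\mu$. Its mean is the average over $j'\in V$ of $y_{j'}(s)-y_{j'}(z)$, which is the same for every completion. By Lemma 1(a) this is $O(\Delta)$.

The $\mu$-th function is $x^\mu_{r(s,\zeta)}-x^\mu_{r(z,\zeta)}+O(1/N)$, and its main part has mean zero under $\pi$. Replacing $\pi$ by the frequencies in $V$ changes variances by a factor $1+o(1)$. So Lemma 1(e) gives $\psi''(0)=(1+o(1))\alpha v_\sigma$. Finally, Lemma 1(b) gives $\psi'''=O(1)$. ∎

Suppose that $v^-\alpha\le\psi''\le v^+\alpha$. Under the law tilted by $e^{\lambda Y}$, Chebyshev's inequality places $Y$ within $C\Delta$ of $\psi'(\lambda)$ with probability at least $1/2$. Moreover $\lambda\psi'(\lambda)-\psi(\lambda)\le\lambda^2v^+\alpha/2$. Undoing the tilt gives, for bounded $\lambda\ge0$,

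$$
\mathbb P\big(Y\ge\lambda v^-\alpha-C\Delta\big)\ge\tfrac12\exp\big(-\lambda^2v^+\alpha/2-C\lambda\Delta\big). \tag{9}
$$

### 3.3 The signs in the quadrupolar state

For $D>0$ let

$$\mathcal N_D=\{\sigma\in\Omega:\Phi(\sigma)\ge\max\nolimits_\Omega\Phi-DN\}.$$

Clearly $\nu(\mathcal N_D)\ge1-2^Ne^{-\beta DN}$.

**Lemma 3.** *Let $\alpha=\gamma\ln N$. For every fixed $D$, $\max_{\sigma\in\mathcal N_D}\max_{\mu\le p}|m^\mu(\sigma)|\to0$ in probability.*

*Proof.* Condition on the active set of $\xi$, of size $n=(a+o(1))N$. On $\Omega$ put

$$
e_\mu(\sigma)=\frac1{an}\sum_{i\ne j}\sigma_i\sigma_j\xi_i^\mu\xi_j^\mu,\qquad U=\sum_{\mu=2}^pe_\mu .
$$

The difference $\chi^\mu-e_\mu$ is constant on $\Omega$. By Lemma 1(d), $\Phi=\text{const}+U/2+O(N)$, so it suffices to treat the sets $\{U\ge\max U-DN\}$. We first show that they have $e^{o(N)}$ elements.

For $\mu\ge2$, $e_\mu$ is centred and uniformly sub-exponential, with $-1/a\le e_\mu\le N/a$. Its covariance is

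$$\mathbb Ee_\mu(\sigma)e_\mu(\tau)=2(R^2-1/n),\qquad R=\frac1n\sum_i\sigma_i\tau_i .$$

Let $\langle\cdot\rangle$ denote the average with weights $e^{bU}$, where $b=\alpha^{-1/4}$. Add an independent pattern, with energy $e_*$, and let $\langle\cdot\rangle_*$ be the average for $U+e_*$. Expanding in the strength of the added term,

$$
\mathbb E\langle e_*\rangle_*=\mathbb E\frac{\langle e_*e^{be_*}\rangle}{\langle e^{be_*}\rangle}=2b\,(1-\mathbb E\langle R^2\rangle)+O(b^2).
$$

The remainder is controlled by the exponential moments of $e_*$, since the denominator is bounded below.

By symmetry among the $p$ patterns involved, the left side is at most $p^{-1}\mathbb E\max(U+e_*)$. For small $b'>0$,

$$\mathbb E\max(U+e_*)\le N\ln2/b'+Cpb'.$$

With $b'=\alpha^{-1/2}$ this bounds the left side by $C\alpha^{-1/2}$. Therefore $1-\mathbb E\langle R^2\rangle\le C\alpha^{-1/4}\to0$.

It follows that w.h.p. there is a $\tau$ such that the mean distance under $\langle\cdot\rangle$ to the nearer of $\pm\tau$ is $o(N)$. The entropy $S$ of $\langle\cdot\rangle$ is then $o(N)$. Since $\ln\sum_\sigma e^{bU}\le S+b\max U$, for every fixed $D$,

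$$
\#\{U\ge\max U-DN\}\le e^{S+bDN}=e^{o(N)}. \tag{10}
$$

For $\mu\ge2$, let $\mathcal M_\mu$ be the set where $U-e_\mu$ is within $(D+2/a)N$ of its maximum. It contains the set in (10) and lies inside the corresponding set for $D+4/a$. So w.h.p. all the $\mathcal M_\mu$ have size $e^{o(N)}$.

Also $\mathcal M_\mu$ is independent of $\xi^\mu$. For $\delta>0$, Hoeffding's inequality gives

$$
\mathbb P\Big(|\mathcal M_\mu|\le e^{\delta^2N/4},\ \max_{\mathcal M_\mu}a|m^\mu|>\delta\Big)\le2e^{-\delta^2N/4}.
$$

Sum this over $\mu\ge2$. The same argument covers $\mu=1$, because $U$ does not depend on the signs of $\xi$. ∎

## 4. Asymptotic Dynamics

### 4.1 Error-free retrieval

**Theorem 1.** *Let $0<T<1$. Define $k_*$ as follows.*

- *If $\alpha$ is fixed, $k_*=\lfloor\varepsilon N\rfloor$ with $\varepsilon=\varepsilon(a,T,\alpha)>0$ small enough.*
- *If $\alpha=\gamma\ln N$ and $\gamma/\gamma_R<u<1$, $k_*=\lfloor N^{1-u}\rfloor$.*

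*Then w.h.p. the patterns are such that*

$$\mathbb P(\sigma_t=\xi)=1-o(1),$$

*uniformly over all initial states with at most $k_*/2$ errors and all times $5\ln N\le t\le2^{k_*/2}$.*

*Proof.* Put $\lambda=\min(\beta,2)$ and $v=\max(v_1,v_2)$, so that $g(T)=2(\lambda-1)/\lambda^2$. Let

$$Y_i=\max_{s\ne\xi_i}\,[y_i(s;\xi)-y_i(\xi_i;\xi)].$$

Given $\xi$, each difference is a sum of $p-1$ independent centred terms. They have sub-Gaussian norm $O(N^{-1/2})$ and variance $(v_1+o(1))/N$ or $(v_2+o(1))/N$. Consequently, w.h.p.,

$$
\sum_ie^{\lambda Y_i}\le CN\exp\big((1+o(1))\lambda^2v\alpha/2\big). \tag{11}
$$

For $\alpha\to\infty$ this is Markov's inequality. For fixed $\alpha$, the terms belonging to one pattern and two different sites have covariance $O(N^{-2})$, by (6). The exponentials of the differences are thus asymptotically uncorrelated and have bounded variance, so Chebyshev's inequality applies.

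Define

$$
W(\sigma)=\sum_i\min\Big\{1,\ \exp\Big(\beta\max_{s\ne\xi_i}[h_i(s)-h_i(\xi_i)]\Big)\Big\}.
$$

Let $\sigma$ have $k$ errors, $1\le k\le k_*$, and put $L=\ln(N/k)$. By (7) and Lemma 1(a),

$$
\max_{s\ne\xi_i}[h_i(s)-h_i(\xi_i)]\le-L+Y_i+d_i+C\Delta,\qquad\sum_id_i^2\le Ck\Delta^2.
$$

Count separately the sites with $d_i>\delta L$, and use $\min(1,e^{\beta x})\le e^{\lambda x}$ on the others. With (11) this gives

$$
\frac{W(\sigma)}k\le\frac{C\Delta^2}{\delta^2L^2}+C\exp\Big(L-\lambda(1-\delta)L+(1+o(1))\frac{\lambda^2v\alpha}2+C\Delta\Big).
$$

For small $\delta$, the right side is at most $1/8$ in both regimes. At fixed $\alpha$ this holds once $\varepsilon$ is small. At $\alpha=\gamma\ln N$ it holds because $L\ge u\ln N$ and $(\lambda-1)u>\lambda^2v\gamma/2$. The same estimate with $L=\ln N$ and $d_i=0$ gives $W(\xi)\le N^{-c}$.

The number of errors increases at rate at most $W$ and decreases at rate at least $(k-W)/2$. Until it reaches $k_*$, the generator $\mathcal L$ therefore satisfies

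$$\mathcal L\,2^k\le1,\qquad\mathcal Lk\le-k/4+N^{-c}.$$

By the first inequality, $k_*$ is reached before time $t$ with probability at most $(2^{k_*/2}+t)2^{-k_*}$. By the second, the probability of having an error at time $t$ without having reached $k_*$ is at most $Ne^{-t/4}+4N^{-c}$. ∎

### 4.2 Information without overlap

**Theorem 2.** *Let $0<T<1$ and $\alpha=\gamma\ln N$, and let $\sigma_0$ have law $\nu$.*

*(a) If $\gamma<\gamma_Q$, there is $c>0$ such that w.h.p. $\sigma_t\in\Omega$ for all $t\le N^c$.*

*(b) If $\gamma<2T(1-T)/v_2$, there is $c>0$ such that w.h.p. $\sigma_t$ has fewer than $N^c$ activity errors for all $t\le\exp(N^c)$. For $T\ge1/2$ this covers all $\gamma<\gamma_Q$.*

*In both cases, throughout these times, $\max_\mu|m^\mu|=o(1)$ and*

$$I^1=-a\ln a-(1-a)\ln(1-a)+o(1).$$

*Proof.* Fix $D$ large, and let $V$ be the inactive set of $\xi$. For $i\notin V$ put

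$$\bar Y_i=y_i(0)-\tfrac12\big[y_i(1)+y_i(-1)\big].$$

By (6), $\bar Y_i$ is constant on $\Omega$. It is the average of two differences of variance $(v_2+o(1))\alpha$. As in (11), for each fixed $\lambda>0$, w.h.p.

$$
\sum_{i\notin V}e^{\lambda\bar Y_i}\le N^{1+\lambda^2v_2\gamma/2+o(1)}. \tag{12}
$$

Neither $\nu$ nor $\mathcal N_D$ depends on the entries inside $V$. For typical data outside $V$, Lemma 2 gives, for $\sigma\in\Omega$, $j\in V$ and $s=\pm1$,

$$
\mathbb E\,e^{\lambda(y_j(s)-y_j(0))}\le N^{\lambda^2v_2\gamma/2+o(1)}. \tag{13}
$$

(a) Consider the dynamics in which all moves out of $\Omega$ are suppressed. It is stationary under $\nu$, and it agrees with the true dynamics until the first suppressed move.

Average over the sign of an active neuron $i$ given the others. Its rate of deactivation is then at most

$$2\min\big\{1,\ e^{\beta(h_i(0)-\max_\pm h_i(\pm1))}\big\}.$$

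On $\mathcal N_D$, Lemma 3 and (7) give

$$
\begin{aligned}
h_i(0)-\max_\pm h_i(\pm1)&\le-\ln N+\bar Y_i+C\Delta&&(i\notin V),\\
h_j(s)-h_j(0)&\le-\ln N+y_j(s)-y_j(0)+C\Delta&&(j\in V).
\end{aligned} \tag{14}
$$

Take $\lambda=\min(\beta,2)$ in (12) and (13), and apply Markov's inequality. W.h.p. the stationary rate of suppressed moves is at most

$$N^{1-\lambda+\lambda^2v_2\gamma/2+o(1)}+N2^Ne^{-\beta DN}.$$

The exponent of $N$ is negative when $\gamma<\gamma_Q$. So for small $c$, w.h.p. no move is suppressed before time $N^c$. By stationarity the process also stays in $\mathcal N_D$ during that time.

(b) Choose $0<\rho<1/4$ with

$$1-\beta(1-\rho)+\beta^2v_2\gamma/2<0.$$

Put $k=\lceil N^\rho\rceil$, and let $B$ be the set of configurations with exactly $k$ activity errors.

To each $\tau$ with at most $k$ activity errors we associate a point $\sigma\in\Omega$. First switch off the wrongly active neurons. Then switch on the missing ones in turn, each with the sign that gives the larger $\Phi$. By Lemma 1(d), $\Phi(\tau)\le\Phi(\sigma)+CN$. For large $D$, the $\tau$ with $\sigma\notin\mathcal N_D$ therefore have total weight at most $e^{-N}Z(\Omega)$.

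If $\sigma\in\mathcal N_D$, each step of this repair obeys (14) with $\ln N$ replaced by $\ln(N/k)$. By Lemma 1(a), all the fields $y$ may be evaluated at $\sigma$. We sum over $\sigma$, over the locations of the errors, and over the signs of the wrongly active neurons.

For the missing neurons we use (12) with $\lambda=\beta$. For the wrongly active ones we take expectations by revealing them one at a time. Lemma 2 applies to each remaining subset of $V$ and yields (13) at each step. On the high-probability event where our estimates hold, the expectation of $Z(B)/Z(\Omega)$ is thus at most

$$
(k+1)\big(N^{1-\beta(1-\rho)+\beta^2v_2\gamma/2+o(1)}\big)^k+e^{-N}\le e^{-3k}.
$$

Hence w.h.p. $Z(B)/Z(\Omega)\le e^{-2k}$. By (3), before time $e^k$ the process visits neither $B$ nor any $\tau$ associated with a point outside $\mathcal N_D$.

In both cases Lemma 3 gives the claim on the overlaps. The value of $I^1$ follows from its continuity in the cell frequencies. ∎

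### 4.3 Loss of the memory

For $0<u<1$ we define a cue $\xi^{(u)}$ with $\lfloor N^{1-u}\rfloor$ errors. If $v_1\ge v_2$, reverse the first $\lfloor N^{1-u}\rfloor$ neurons with $\xi_i=+1$. Otherwise, set the first $\lfloor N^{1-u}\rfloor$ inactive neurons to $+1$.

**Theorem 3.** *Let $T>0$ and $\alpha=\gamma\ln N$. In each case below there is $\varepsilon>0$ such that w.h.p. the conclusion holds at all times $1\le t\le e^N$.*

*(a) If $\gamma>\gamma_R$ and $\sigma_0=\xi$, there are at least $\varepsilon N$ errors.*

*(b) If $\gamma<\gamma_R$, $0<u<\gamma/\gamma_R$ and $\sigma_0=\xi^{(u)}$, there are at least $\varepsilon N$ errors.*

*(c) If $\gamma>\gamma_Q$ and $\sigma_0$ has law $\nu$, there are at least $\varepsilon N$ activity errors.*

*Proof.* We follow one kind of error, $z\to s$. In (a) and (b) with $v_1\ge v_2$, take $(z,s,v)=(1,-1,v_1)$. Otherwise take $(z,s,v)=(0,1,v_2)$. Put $u=1$ in (a) and (c). In every case $v\gamma/u>g(T)$, so for small $\delta>0$,

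$$
\theta=\max_{0\le\lambda\le\beta}\Big[\lambda-(1-4\delta)\frac{\lambda^2v\gamma}{2u}\Big]\in(0,1). \tag{15}
$$

*Step 1: exploration.* Fix a small $t_0\in(0,1)$, and condition on the clocks and proposals in $[0,t_0]$. Let $V_t$ be the set of sites with $\xi_j=\sigma_{0,j}=z$ whose clock has not rung before time $t$. The trajectory before $t$ depends on the patterns only through the data outside $V_t$. Given that trajectory and these data, the entries in $V_t$ are therefore still uniformly arranged.

W.h.p. there are at most $2t_0N$ rings. The sets $V_t$ are independent of the patterns $\mu\ge2$, so w.h.p. their letter frequencies are uniformly $\pi+o(1)$. For small $t_0$, every configuration visited is regular; in case (c) this uses Lemma 3. Lemma 2 and (9) then apply whenever a site of $V_t$ rings, with $v^\pm=(1\pm\delta)v$.

Call a site of $V_0$ *simple* if it rings exactly once in $[0,t_0]$ and proposes $s$. An error made at a simple site persists until $t_0$.

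*Step 2: errors produce errors.* Suppose that at least $Ne^{-L}-1$ errors of the chosen kind are present, with $0\le L\le u\ln N$. By (7), the proposal at a simple site changes $\Phi$ by at least $Y-L-C\Delta$.

Call the trial a *success* if its uniform Metropolis variable is at most $e^{\beta(Y-L-C\Delta)}$. On the high-probability events above, a success is accepted. If the revealed data ever become incompatible with these events, declare all later trials successful. This convention has no effect w.h.p.

Apply (9) with

$$\lambda=\min\Big\{\beta,\ \frac{L+2C\Delta}{v^-\alpha}\Big\}.$$

The conditional probability of success is at least

$$
\tfrac12\exp\Big(-\frac{\lambda^2v^+\alpha}2-C\lambda\Delta-\lambda\,(L+2C\Delta-\lambda v^-\alpha)\Big),
$$

because the last bracket vanishes unless $\lambda=\beta$. Using $3C\lambda\Delta\le\delta\lambda^2v\alpha/2+C'$, this is at least

$$
c\exp\Big(-\max_{0\le\lambda\le\beta}\big[\lambda L-(1-4\delta)\lambda^2v\alpha/2\big]\Big)\ge c\,e^{-\theta L}. \tag{16}
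$$

For the last step, the maximum is convex in $L$, vanishes at $L=0$, and equals $\theta L$ at $L=u\ln N$.

*Step 3: growth.* Put $n=\lceil\ln\ln N/\ln(1/\theta)\rceil$. Take $n$ consecutive intervals in $[0,t_0/2]$, the $j$-th of length $t_02^{j-n-2}$. As $2^n$ is at most a power of $\ln N$, w.h.p. the $j$-th interval contains the rings of at least $cN2^{j-n}$ simple sites, for every $j$. Define

$$L_0=u\ln N,\qquad L_j=\theta L_{j-1}+(n-j)\ln2+C .$$

Then $L_j\le(\theta u+o(1))\ln N$ for $j\ge1$, and $L_n=O(1)$.

Suppose that $Ne^{-L_{j-1}}-1$ errors persist through the $j$-th interval. By (16), for large $C$, the number of successes in it dominates a binomial variable of mean at least $2Ne^{-L_j}\ge N^c$. Chernoff's bound gives at least $Ne^{-L_j}$ persistent errors, except with probability $e^{-N^c}$.

In cases (a) and (c) the induction starts with no errors. In case (b), w.h.p. at least half of the initial errors do not ring before $t_0$, and the factor one half is absorbed in the term $C\Delta$ of Step 2. So by time $t_0/2$ there are $cN$ persistent errors.

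*Step 4: no return.* Take $\lambda=C''/\Delta$ in (9), with $C''$ large. Each simple site ringing in $[t_0/2,t_0]$ then increases $\Phi$ by at least $\Delta$ with conditional probability at least $c$. There are at least $cN$ such sites.

On the other hand, at any ring the conditional probability that $\Phi$ decreases by more than $x$ is at most $e^{-\beta x}$. The decreases therefore add up to $O(N)$ w.h.p. Since $\Delta\to\infty$,

$$\Phi(\sigma_{t_0})\ge\Phi(\sigma_0)+cN\Delta .$$

Let $B$ be the set of configurations within distance $\varepsilon N$ of $\xi$, or of $\Omega$ in case (c). By Lemma 1(d), together with $\sigma_0\in\mathcal N_D$ in case (c),

$$\max_B\Phi\le\Phi(\sigma_0)+CN+C\sqrt\varepsilon\,N\Delta .$$

Choose $\varepsilon$ small and apply (3) from the point $\sigma_{t_0}$. The probability of visiting $B$ in the following time $e^N$ is at most $(1+Ne^N)3^Ne^{-\beta cN\Delta/2}$, which tends to zero. ∎

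### 4.4 The lifetime of a memory

**Theorem 4.** *Let $0<T<1$, $\alpha=\gamma\ln N$ with $0<\gamma<\gamma_R$, and $\sigma_0=\xi$. Let $t_{\rm mem}$ be the total time in $[0,e^N]$ at which $\sigma_t=\xi$. Then*

$$\frac{\ln\ln t_{\rm mem}}{\ln N}\longrightarrow1-\frac\gamma{\gamma_R}\qquad\text{in probability.}$$

*Proof.* Let $\gamma/\gamma_R<u<1$. By Theorem 1 and Markov's inequality, w.h.p. the process is at $\xi$ for at least half of $[0,2^{k_*/2}]$. This gives the lower bound.

Now let $0<u<\gamma/\gamma_R$. Consider the path from $\xi$ to $\xi^{(u)}$ which makes the errors one by one. It is independent of the patterns $\mu\ge2$. The fields $y$ along it are therefore sub-Gaussian with norm $O(\Delta)$, and w.h.p. all are $O(\ln N)$. By (7) each step changes $\Phi$ by $O(\ln N)$. Starting from $\xi$, the next rings follow this path with probability at least

$$q=\exp(-CN^{1-u}\ln N).$$

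By Theorem 3(b), w.h.p. the patterns have the following property. From $\xi^{(u)}$, with probability at least $1/2$, the process avoids $\xi$ during $[1,e^N]$. So whenever the process is at $\xi$, with probability at least $q/4$ it spends at most two further units of time there before $e^N$. The strong Markov property gives

$$\mathbb P(t_{\rm mem}>3j)\le(1-q/4)^j.$$

Let $u$ tend to $\gamma/\gamma_R$ in both bounds. ∎

## 5. Phase diagram

For $0<T<1$, Theorems 1–3 divide the loads $\alpha=\gamma\ln N$ into three regions.

| Phase | Load | Retrieval state | Quadrupolar state |
|---|---|---|---|
| R | $0<\gamma<\gamma_R$ | stable | stable |
| Q | $\gamma_R<\gamma<\gamma_Q$ | lost within unit time | stable |
| Z | $\gamma>\gamma_Q$ | lost within unit time | lost within unit time |

Stability is meant in the sense of Theorems 1 and 2. For $T\ge1$ only Z remains. The boundaries are

$$
\gamma_R=g(T)\min\Big\{\frac a4,\ \frac{a(1-a)}{2-a}\Big\},\qquad
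\gamma_Q=g(T)\,\frac{a(1-a)}{2-a}.
$$

The retrieval capacity is largest for uniform patterns, $a=2/3$, where sign errors and activity errors have the same cross-talk. There, for $T\le1/2$, the network holds

$$p_c\sim\tfrac1{12}N\ln N$$

patterns. To leading order, thermal noise costs no capacity up to $T=1/2$. In that range the errors come from the rare neurons whose cross-talk exceeds the signal. Above $T=1/2$ they are thermally activated, and the capacity falls parabolically to zero at $T=1$.

The phase Q exists exactly for $a<2/3$. The ratio $\gamma_Q/\gamma_R=4(1-a)/(2-a)$ increases to $2$ as $a$ decreases. Thus, with the full Hamiltonian, information without overlap outlasts retrieval at low activity. In the diluted BEG network of [1] the quadrupolar phase was found at high activity.

Inside R, the single exponent $\kappa=1-\gamma/\gamma_R$ governs both basin and lifetime. For every small $\delta>0$, all cues with at most $N^{\kappa-\delta}$ errors are corrected, while some cue with about $N^{\kappa+\delta}$ errors is not. The lifetime is $\exp(N^{\kappa+o(1)})$.

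The retrieval results extend to any fixed alphabet of $Q\ge2$ letters with a positive pattern law $\pi$. Let $I^\mu$ be the mutual information of $(\sigma_j,\xi_j^\mu)$, without the random sign, and let the proposal be uniform among the other states. The cells are now the pairs $(s,\zeta)$, with class $s$ and weight $\pi(\zeta)$. A configuration is balanced if each class has at least $N\min\pi/2$ sites. Three formulas change:

- In (6), $y_i(s)$ is the average, over the other neurons in state $s$, of a sum of $Q-1$ Hebbian couplings.
- $\mathbb E\chi^\mu=Q(Q-1)$.
- $v_\sigma=(Q-1)N(1/N_s+1/N_z)$.

With these replacements and adjusted numerical constants, including the $5$ in the recall time, the proofs of Theorems 1, 3(a), 3(b) and 4 are the same. The errors to follow are those of the pair $s\ne z$ with the largest variance, and

$$
\gamma_R=\frac{g(T)}{(Q-1)\max_{s\ne z}\big(1/\pi(s)+1/\pi(z)\big)} .
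$$

For unbiased binary patterns and $T\le1/2$ the capacity is $\frac18N\ln N$. The quadratic truncation in this case is the Hopfield model, in which a typical pattern is an exact fixed point only up to $N/(2\ln N)$ patterns [9].

## 6. Conclusions

The expectation stated in [1] is confirmed when the mutual information is kept whole. The network then recalls without error at positive temperature, at any finite load, and up to a sharp capacity of order $N\ln N$. The gain is in patterns per neuron; since (2) contains synapses of all orders, it is not a statement about information per pairwise connection. The quadrupolar state appears in a strong form, with every active site correct and no macroscopic overlap with any pattern.

Our phase diagram describes the metastability of two families of states. It does not describe the global equilibrium, other attractors, or the critical lines themselves. For $T<1/2$ and $2T(1-T)/v_2\le\gamma<\gamma_Q$, we have proved only a polynomial lifetime for the quadrupolar state. It also remains open whether, in the phase Q, a network started at the pattern keeps its active sites while it loses the signs.
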